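\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\dvol}{\,\mathrm{dvol}}
\newcommand{\ISB}{\operatorname{ISB}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hyperspherical Optimality: A Short Proof by Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which distribution should self-supervised embeddings follow?
Nicollier et al.\ recently answered with a minimax theorem: the uniform
distribution on the sphere minimizes the worst-case integrated squared bias of
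linear ridge regression, $k$-nearest neighbors, and kernel ridge regression with
the exponential kernel. Their argument uses rotational symmetrization, curvature
expansions, and an elliptic estimate. We give a short, self-contained proof that
needs none of these. Each criterion is determined by the norm of a linear
operator, which we bound by evaluating it on an explicit function: the constant
$1$ for the exponential kernel, and a pure phase $e^{ith}$ for nearest neighbors.
The uniqueness statements and the extension to compact manifolds are retained.
The linear clause needs a correction. As printed, it holds if and only if the
ridge parameter is at least $d^{-1/2}$, where $d$ is the embedding dimension. We
prove it in that range, and prove its top-eigenvalue form for every ridge parameter.
\end{abstract}

\section{Introduction}

A self-supervised encoder is trained before its downstream task is known. One way
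to choose the distribution of its embeddings is therefore to fix a regression
method and minimize its bias on the least favorable target.

\citet{lejepa} used bias criteria to argue for isotropic Gaussian embeddings. In
SPHERE-JEPA, \citet{sphere} allowed distributions on submanifolds and arrived at
the uniform distribution on the sphere. Their main result, Theorem~4.4, states
that this distribution is optimal for three methods at once: linear ridge
regression, $k$-nearest neighbors ($k$-NN), and kernel ridge regression (KRR) with
the kernel $e^{\kappa x^\top y}$. Its proof occupies four appendices.

This paper gives a shorter route. For KRR, we test the kernel operator on the
constant function and complete a square. This compares an arbitrary distribution
directly with the uniform one and settles uniqueness in the same line. For $k$-NN,
we identify the limiting criterion with the best constant in one inequality.
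Substituting $e^{ith}$ into that inequality gives the sharp lower bound in every
dimension.

\paragraph{Contributions.}
{\em (i)} We prove the optimality theorem from calculus, normal coordinates, and
basic facts about positive operators, without using any lemma of \citet{sphere};
{\em (ii)} we obtain, at no extra cost, a stability bound for KRR and the exact
limit of the $k$-NN criterion for every density;
{\em (iii)} we determine exactly when the linear clause holds as printed, and give
a version valid for every ridge parameter.

\paragraph{Organization.}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:related} credits
earlier work. The results are stated in Section~\ref{sec:criteria}.
Section~\ref{sec:method} compares the two proofs, and Section~\ref{sec:conclusion}
concludes. Appendices~\ref{app:ridge} and~\ref{app:knn} contain the complete proofs.

\section{Notation and Setup}\label{sec:notation}

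Throughout, $d\ge2$, the parameters $\lambda,\kappa,c$ are positive, and
$\sigma=\mathrm{Unif}(\mathbb S^{d-1})$.

\paragraph{Kernels.}
The kernel $K(x,y)$ is either $x^\top y$ or $e^{\kappa x^\top y}$. A Borel
probability measure $p$ on $\R^d$ is \emph{admissible} if $X\sim p$ satisfies
$\E\|X\|^2=1$ and $\E K(X,X)<\infty$. It need not have a density. We write
\[
\Sigma_p=\E[XX^\top],\qquad T_pf(x)=\int K(x,y)f(y)\,dp(y),\quad f\in L^2(p),
\]
and call $p$ \emph{isotropic} if $\Sigma_p=I/d$. For signed measures, we set
$\langle\mu,\nu\rangle_K=\iint K\,d\mu\,d\nu$ and $\|\nu\|_K^2=\langle\nu,\nu\rangle_K$.

\paragraph{Manifolds.}
Unless stated otherwise, $\M\subset\R^d$ is a smooth, compact, connected
submanifold of dimension $m\ge1$ without boundary, and $\Delta$ is its
Laplace--Beltrami operator. In statements about $k$-NN, $p$ denotes a positive
$C^3$ probability density on $\M$, and $p_0=1/\operatorname{vol}(\M)$ is the uniform
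one. The norm $\|\cdot\|_2$ is that of $L^2(\mathrm{dvol})$. We put
$|f|_{C^3}=\max_{1\le j\le3}\|\nabla^jf\|_\infty$ and write $V_m$ for the volume of
the unit ball of $\R^m$.

\section{Related Work}\label{sec:related}

\subsection{LeJEPA and SPHERE-JEPA}

\citet{lejepa} showed that anisotropy increases the worst-case bias of the ridge
coefficient vector. The criteria and the theorem studied here are due to
\citet{sphere}, and we know of no proof other than theirs. The sequel
\citep{expanding} takes the theorem as the starting point for designing regularizers.

We keep several of their ideas. For KRR, these are the reduction to the top
eigenvalue and the use of Jensen's inequality in the squared radius. For $k$-NN,
they are the use of rapidly oscillating targets, of coordinate functions for
uniqueness when $m=4$, and of linear targets on $\R^m$.

\subsection{Kernel Energies}

It is classical that $\sigma$ minimizes the energy $\|p\|_K^2$ of a positive
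definite dot-product kernel among distributions on the sphere, and expanding the
energy around $\sigma$ is a standard way to see it \citep[see][]{bdm}.
\citet{wangisola} brought this principle to contrastive learning. Closest to our
argument is \citet{tan}, who uses moment tensors to compare a distribution on
$\R^d$ with its rotational symmetrization. We use the same moment expansion, but
compare with $\sigma$ itself. The resulting gap $\|p-\sigma\|_K^2$ is the squared
maximum mean discrepancy \citep{gretton}. Our upper bound on $\|T_\sigma\|$ is the
usual Schur test.

\subsection{Local Averages on Manifolds}

Local averages are known to approximate weighted Laplacians \citep{hein,ting}, and
we rederive the simple case that we need. Applying an operator to $e^{ith}$ and
keeping the top power of $t$ is the standard coordinate-free way to read off its
principal symbol \citep[see][]{hormander}.

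\section{Optimality Criteria and Their Common Minimizer}\label{sec:criteria}

All three criteria measure integrated squared bias (ISB). As in \citet{sphere}, we
analyze the population versions of the estimators.

\paragraph{Ridge regression.}
The estimate of a target $g$ is $(T_p+\lambda)^{-1}T_pg$, so that
\[
\ISB(g,p)=\|\lambda(T_p+\lambda)^{-1}g\|_{L^2(p)}^2 .
\]
Let $\mathcal E(p)$ be its supremum over the source class
$\G_p=\{T_pf:\|f\|_{L^2(p)}\le1\}$. For the linear kernel we also consider the class
$\mathcal B=\{g_w:\|w\|\le1\}$, where $g_w(x)=w^\top x$.

\paragraph{$k$-nearest neighbors.}
Let $k=k(n)\to\infty$ and $M_n\to\infty$, and assume that $\rho_n=(k/n)^{1/m}$
satisfies $M_n\rho_n\to0$. The targets are
\[
\G_n=\{f\in C^3(\M):\|\Delta f\|_2\le c,\ |f|_{C^3}\le M_n\}.
\]
The estimate $\widehat f_n(x)$ is the $p$-average of $f$ over the geodesic ball
around $x$ of $p$-mass $k/n$, and $\ISB_n(f,p)=\int(\widehat f_n-f)^2p\dvol$. Its
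leading term will be $a_n^2Q_p(f)$, where $q=1-4/m$ and
\[
a_n=\frac{(k/(nV_m))^{2/m}}{2(m+2)},\qquad
Lf=\Delta f+2\langle\nabla\log p,\nabla f\rangle,\qquad
Q_p(f)=\int|Lf|^2p^q\dvol .
\]

\begin{proposition}[Linear ridge regression]\label{prop:linear}
Let $K(x,y)=x^\top y$, and let $p$ range over admissible distributions.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, $\mathcal E(p)$ is a strictly increasing function
of the top eigenvalue of $\Sigma_p$. Its minimizers are exactly the isotropic
distributions.
\item[(b)] Isotropic distributions minimize $\sup_{g\in\mathcal B}\ISB(g,p)$ if and
only if $\lambda\ge d^{-1/2}$. For $\lambda>d^{-1/2}$ they are the only minimizers.
\end{enumerate}
\end{proposition}

\begin{proposition}[$k$-NN]\label{prop:knn}
For every positive $C^3$ density $p$ on $\M$, the limit
$\mathcal R(p)=\lim_{n}a_n^{-2}\sup_{f\in\G_n}\ISB_n(f,p)$ exists in $[0,\infty]$, and
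\[
\mathcal R(p)\ \ge\ c^2\max_\M p^q\ \ge\ c^2p_0^q\ =\ \mathcal R(p_0).
\]
Moreover, $\mathcal R(p)=\mathcal R(p_0)$ only if $p=p_0$. If $\M$ is replaced by
$\R^m$, then $\sup_{f\in\G_n}Q_p(f)\to\infty$ for every positive smooth density $p$,
Gaussians included.
\end{proposition}

\begin{proposition}[Exponential KRR]\label{prop:krr}
Let $K(x,y)=e^{\kappa x^\top y}$. Every admissible $p$ satisfies
\begin{equation}\label{eq:stability}
\|T_p\|\ \ge\ \|T_\sigma\|+\|p-\sigma\|_K^2 .
\end{equation}
For every $\lambda>0$, $\sigma$ is the only admissible minimizer of $\mathcal E$.
\end{proposition}

The measure $\sigma$ is admissible, isotropic, and uniform on $\M=\mathbb S^{d-1}$.
The three propositions therefore give the main theorem.

\begin{theorem}[Optimality of the uniform spherical distribution]\label{thm:main}
The distribution $\sigma$ simultaneously minimizes the worst-case ISB of
\begin{enumerate}
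\item[(i)] linear ridge regression, among admissible distributions, with targets
$\G_p$ and any $\lambda>0$, or with targets $\mathcal B$ and $\lambda\ge d^{-1/2}$;
\item[(ii)] $k$-NN regression, in the asymptotic sense of $\mathcal R$, among
positive $C^3$ densities on $\mathbb S^{d-1}$;
\item[(iii)] exponential KRR, among admissible distributions, with targets $\G_p$
and any $\lambda,\kappa>0$.
\end{enumerate}
It is the only minimizer in (ii) and in (iii), and hence the only common minimizer.
\end{theorem}

Clause (i) is the only place where this differs from the theorem of
\citet{sphere}. Their Proposition~4.1 uses the class $\mathcal B$, places no
restriction on $\lambda$, and asserts that the problem is equivalent to minimizing
the top eigenvalue. By Proposition~\ref{prop:linear}(b), this is false for
$\lambda<d^{-1/2}$. For example, when $d=2$ and $\lambda=1/2$, the worst-case ISB is
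$1/8$ for $\sigma$ and $1/9$ for the uniform distribution on two antipodal unit
vectors. Thus we prove the printed clause wherever it is true. Part (a) shows that
the asserted equivalence holds for all $\lambda$ if the linear kernel is given its
source class, as the exponential kernel is.

As in their paper, the $k$-NN comparison is between densities on one fixed
manifold. It cannot range over all manifolds: since $a_n^2\asymp(k/n)^{4/m}$, a great
circle has asymptotically smaller bias than the sphere when $d\ge3$.

\section{Test Functions for the Worst-Case Bias}\label{sec:method}

\subsection{The Constant Function}

The earlier KRR proof averages $p$ over the orthogonal group, uses convexity of the
top eigenvalue in $p$, splits the averaged distribution into an independent radius
and direction, and bounds the radial moments. This yields a bound on $\|p\|_K^2$,
whose link to the top eigenvalue is left implicit. We start from that link,
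\[
\|T_p\|\ \ge\ \langle1,T_p1\rangle\ =\ \|p\|_K^2
\ =\ \|p-\sigma\|_K^2+2\langle p,\sigma\rangle_K-\|\sigma\|_K^2 ,
\]
which holds for every admissible $p$. The cross term is the mean of a convex
function of $\|X\|^2$, whether or not $p$ is symmetric. So no symmetrization is
needed, and the square gives uniqueness.

\subsection{A Pure Phase}

The earlier $k$-NN proof builds a cut-off wave in a chart, estimates its gradient
against its Laplacian, and takes limits in the sample size, the frequency, and the
localization. We use $e^{ith}$ and place the localization in the phase $h$. The
function has modulus one, and the chain rule gives the exact identity
\begin{equation}\label{eq:phase}
|Le^{ith}|^2=\bigl|it\,Lh-t^2\|\nabla h\|^2\bigr|^2=t^2(Lh)^2+t^4\|\nabla h\|^4
\end{equation}
for real $t$ and real smooth $h$. The same identity holds with $\Delta$ in place of
$L$. Comparing the coefficients of $t^4$ gives the lower bound.

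The reduction to $L$ also becomes shorter. We subtract $f(x)$ before averaging, so
the sampling measure is needed only to first order. Curvature terms and the
second-order correction to the radius never appear. We then compare $L^2$ norms
rather than their squares, which removes the cross term that required an elliptic
estimate.

\section{Conclusion}\label{sec:conclusion}

The optimality of the uniform spherical distribution follows from a trace
constraint, a completed square, and the identity \eqref{eq:phase}. The limitations
of the original result remain: it concerns the population bias of three estimators
over specific target classes, and says nothing about variance. The threshold in the
linear case shows that changing the target class can change the optimal distribution.

\begin{thebibliography}{10}

\bibitem[Balestriero and LeCun(2025)]{lejepa}
R.~Balestriero and Y.~LeCun.
LeJEPA: Provable and scalable self-supervised learning without the heuristics.
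arXiv:2511.08544, 2025.

\bibitem[Bilyk et~al.(2016)]{bdm}
D.~Bilyk, F.~Dai, and R.~Matzke.
Stolarsky principle and energy optimization on the sphere.
arXiv:1611.04420, 2016.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Hein et~al.(2007)]{hein}
M.~Hein, J.-Y.~Audibert, and U.~von Luxburg.
Graph Laplacians and their convergence on random neighborhood graphs.
\emph{Journal of Machine Learning Research}, 8, 2007. arXiv:math/0608522.

\bibitem[H\"ormander(1965)]{hormander}
L.~H\"ormander.
Pseudo-differential operators.
\emph{Communications on Pure and Applied Mathematics}, 18:501--517, 1965.

\bibitem[Nicollier et~al.(2026a)]{sphere}
L.~Nicollier, M.~Dunitz, M.~Pic, P.~Mus\'e, E.~Meinhardt-Llopis, and G.~Facciolo.
SPHERE-JEPA: Spherical prediction with homogeneous embeddings.
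arXiv:2605.26900, 2026.

\bibitem[Nicollier et~al.(2026b)]{expanding}
L.~Nicollier, E.~Meinhardt-Llopis, M.~Dunitz, M.~Pic, P.~Mus\'e, and G.~Facciolo.
Expanding SPHERE-JEPA: A family of statistical regularizers for the hypersphere.
arXiv:2606.17603, 2026.

\bibitem[Tan(2016)]{tan}
Y.~S.~Tan.
Energy optimization for distributions on the sphere and improvement to the Welch bounds.
arXiv:1612.06343, 2016.

\bibitem[Ting et~al.(2010)]{ting}
D.~Ting, L.~Huang, and M.~Jordan.
An analysis of the convergence of graph Laplacians.
In \emph{ICML}, 2010. arXiv:1101.5435.

\bibitem[Wang and Isola(2020)]{wangisola}
T.~Wang and P.~Isola.
Understanding contrastive representation learning through alignment and uniformity
on the hypersphere. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Proofs: Ridge Regression}\label{app:ridge}

For both kernels, $T_p$ is bounded, self-adjoint, and positive, as checked below.
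The function $s\mapsto\lambda s/(\lambda+s)$ is nonnegative and strictly increasing
on $[0,\infty)$, so the spectral theorem gives
\begin{equation}\label{eq:norm}
\mathcal E(p)=\|\lambda(T_p+\lambda)^{-1}T_p\|^2
=\left(\frac{\lambda\|T_p\|}{\lambda+\|T_p\|}\right)^2 ,
\end{equation}
which is strictly increasing in $\|T_p\|$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $\Sigma_p$. They sum to $1$, so
$1/d\le s_1\le1$, and $s_1=1/d$ exactly when $p$ is isotropic. The map
$S:\R^d\to L^2(p)$, $Sw=g_w$, satisfies $SS^*=T_p$ and $S^*S=\Sigma_p$. Hence $T_p$ is
self-adjoint and positive with norm $s_1$, and \eqref{eq:norm} gives (a).

For (b), $T_pS=S\Sigma_p$ gives
$\ISB(g_w,p)=\lambda^2w^\top\Sigma_p(\Sigma_p+\lambda)^{-2}w$. The supremum over
$\|w\|\le1$ is $\max_j\phi(s_j)$, where $\phi(s)=\lambda^2s/(s+\lambda)^2$. Clearing
denominators shows that $\phi(s)-\phi(1/d)$ has the sign of
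\[
(s-1/d)(\lambda^2-s/d).
\]
If $\lambda^2\ge1/d$, this is nonnegative at $s=s_1$, so isotropy is optimal. It is
positive if $\lambda^2>1/d$ and $s_1>1/d$. If $\lambda^2<1/d$, the uniform
distribution on $\{\pm e_1\}$ has eigenvalues $1,0,\dots,0$ and worst-case ISB
$\phi(1)<\phi(1/d)$.
\end{proof}

\begin{remark}
The failure for $\lambda<d^{-1/2}$ does not depend on singular distributions. By
continuity in $\Sigma_p$, it also occurs for the smooth centered density proportional
to $e^{\tau x_1^2}$ on the sphere, with $\tau$ large. It persists for ridge regression
on a large finite sample with second-moment matrix $\widehat\Sigma$, because
$\E[\lambda(\widehat\Sigma+\lambda)^{-1}]\to\lambda(\Sigma_p+\lambda)^{-1}$ by the law
of large numbers and bounded convergence.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:krr}]
In multi-index notation,
$K(x,y)=\sum_\alpha\kappa^{|\alpha|}x^\alpha y^\alpha/\alpha!$, and the absolute values
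of the terms sum to at most $e^{\kappa\|x\|^2/2}e^{\kappa\|y\|^2/2}$. Therefore
\begin{equation}\label{eq:moments}
\|\nu\|_K^2=\sum_\alpha\frac{\kappa^{|\alpha|}}{\alpha!}
\left(\int x^\alpha\,d\nu\right)^2\ge0
\qquad\text{whenever }\int e^{\kappa\|x\|^2/2}\,d|\nu|<\infty .
\end{equation}
The same bound and Cauchy--Schwarz give $\|T_p\|\le\E K(X,X)$. The operator $T_p$ is
self-adjoint since $K$ is symmetric, and positive by \eqref{eq:moments} with $\nu=fp$.

By the symmetries of $\sigma$, for every $x\in\R^d$,
\[
\int K(x,u)\,d\sigma(u)=\int\cosh(\kappa\|x\|u_1)\,d\sigma(u)=\psi(\|x\|^2),
\]
where $\psi$ is a power series with nonnegative coefficients, hence convex on
$[0,\infty)$. Thus $\|\sigma\|_K^2=\psi(1)$, and Jensen's inequality gives
$\langle p,\sigma\rangle_K=\E\psi(\|X\|^2)\ge\psi(1)$. Testing on the constant function,
\[
\|T_p\|\ge\langle1,T_p1\rangle
=\|p-\sigma\|_K^2+2\langle p,\sigma\rangle_K-\|\sigma\|_K^2
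\ge\|p-\sigma\|_K^2+\psi(1).
\]
On the other hand, $\|T_\sigma\|\le\psi(1)$, because $K>0$ implies
\[
\langle f,T_\sigma f\rangle
\le\iint K(x,y)\,\frac{f(x)^2+f(y)^2}{2}\,d\sigma(x)\,d\sigma(y)
=\psi(1)\|f\|_{L^2(\sigma)}^2 .
\]
This proves \eqref{eq:stability}, so $\sigma$ minimizes $\mathcal E$ by
\eqref{eq:norm}. Any minimizer $p$ has $\|p-\sigma\|_K=0$, and hence the same moments
as $\sigma$ by \eqref{eq:moments}. In particular $\int(\|x\|^2-1)^2\,dp=0$, so $p$ is
supported on the sphere. Polynomials are dense in $C(\mathbb S^{d-1})$, so $p=\sigma$.
\end{proof}

\section{Proofs: $k$-Nearest Neighbors}\label{app:knn}

Set $\Lambda(p)=\sup\{Q_p(f):f\in C^3(\M),\ \|\Delta f\|_2\le1\}\in[0,\infty]$.

\begin{lemma}[Limit of the worst-case bias]\label{lem:limit}
The limit $\mathcal R(p)$ exists and equals $c^2\Lambda(p)$.
\end{lemma}

\begin{proof}
Let $f\in\G_n$. By compactness, all implied constants below depend only on $\M$ and
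$p$. In normal coordinates $v$ at $x$, the volume element is $(1+O(\|v\|^2))\,dv$.
For $\|v\|$ at most a small fixed $r_0$, Taylor's formula along geodesics gives
\begin{align*}
p\dvol&=p(x)\bigl(1+\langle\nabla\log p(x),v\rangle+O(\|v\|^2)\bigr)\,dv,\\
f(\exp_xv)-f(x)&=\langle\nabla f(x),v\rangle+\tfrac12\nabla^2f(x)(v,v)+O(M_n\|v\|^3).
\end{align*}
On the ball $\|v\|<r$, the mean of $v$ is $0$ and the mean of $vv^\top$ is
$r^2I/(m+2)$. Hence, for $r\le r_0$,
\begin{align}
\int_{B_r(x)}p\dvol&=V_mr^mp(x)\bigl(1+O(r^2)\bigr),\label{eq:mass}\\
\int_{B_r(x)}(f-f(x))\,p\dvol
&=V_mr^mp(x)\left(\frac{r^2}{2(m+2)}Lf(x)+O(M_nr^3)\right).\label{eq:num}
\end{align}
Since $\min p>0$, \eqref{eq:mass} shows that for large $n$ the ball of mass $k/n$ has
radius $r=O(\rho_n)$, and then that
$r^2/(2(m+2))=a_np(x)^{-2/m}(1+O(\rho_n^2))$. Divide \eqref{eq:num} by
\eqref{eq:mass}. As $Lf=O(M_n)$ and $a_n\asymp\rho_n^2$, we get
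\[
a_n^{-1}(\widehat f_n-f)=p^{-2/m}Lf+O(M_n\rho_n).
\]
By the triangle inequality in $L^2(p)$,
\[
\sup_{f\in\G_n}\left|a_n^{-1}\ISB_n(f,p)^{1/2}-Q_p(f)^{1/2}\right|=O(M_n\rho_n)\to0 .
\]
Finally, each $f\in C^3(\M)$ with $\|\Delta f\|_2\le c$ lies in $\G_n$ for all large
$n$. So $\sup_{\G_n}Q_p\to c^2\Lambda(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:knn}]
\emph{Optimality.} For the uniform density $L=\Delta$, so $\Lambda(p_0)=p_0^q$. For
any other $p$ we may assume that $\Lambda=\Lambda(p)$ is finite. By homogeneity,
\begin{equation}\label{eq:best}
\int|Lf|^2p^q\dvol\le\Lambda\int|\Delta f|^2\dvol\qquad\text{for all }f\in C^3(\M).
\end{equation}
Summing over components extends this to complex-valued and vector-valued $f$. Take
$f=e^{ith}$ with $h$ real and smooth, apply \eqref{eq:phase} on both sides, divide by
$t^4$, and let $t\to\infty$:
\[
\int(p^q-\Lambda)\,\|\nabla h\|^4\dvol\le0 .
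\]
If the open set $\{p^q>\Lambda\}$ were nonempty, a bump function $h$ supported in it
would violate this inequality. Hence $\Lambda\ge\max p^q$. Since $p$ has mean $p_0$
and $\M$ is connected, $p$ takes the value $p_0$ somewhere, so $\max p^q\ge p_0^q$.
Lemma~\ref{lem:limit} now gives the stated inequalities.

\emph{Uniqueness.} Suppose $\Lambda=p_0^q$, so that $p^q\le p_0^q$ everywhere. If
$q\ne0$, then $p-p_0$ has one sign and integral zero, so it vanishes. If $q=0$, then
$\Lambda=1$, and we apply \eqref{eq:best} to the inclusion $\iota:\M\to\R^d$, for which
$L\iota=\Delta\iota+2\nabla\log p$. The vector $\Delta\iota(x)$ is the sum of the
accelerations of $m$ geodesics leaving $x$ with orthonormal velocities, so it is
normal to $\M$. The vector $\nabla\log p$ is tangent. By Pythagoras,
\eqref{eq:best} reads
\[
\int\bigl(\|\Delta\iota\|^2+4\|\nabla\log p\|^2\bigr)\dvol\le\int\|\Delta\iota\|^2\dvol .
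\]
Thus $p$ is constant, and $p=p_0$.

\emph{Euclidean space.} A probability density on $\R^m$ is not constant, so
$\partial_jp\not\equiv0$ for some $j$. The function $f_n(x)=M_nx_j$ lies in $\G_n$, and
$Q_p(f_n)=4M_n^2\int(\partial_j\log p)^2p^q\,dx$. The integral is positive, possibly
infinite, so $Q_p(f_n)\to\infty$.
\end{proof}

\end{document}
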